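\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hess}{\mathrm{D}^{2}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Nor}{\mathcal{N}}

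\title{A Short Proof of the Dimension-Free Lipschitz Bounds\\ for Brenier Maps to Compact Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu=e^{-V}\dd x$ be a probability measure on $\R^{d}$ such that $\frac12\langle Qx,x\rangle-V(x)$ is finite and convex for a positive definite matrix $Q$, and let $\nu$ be a log-concave probability measure with compact support $K$. Gw\'o\'zd\'z proved that the Brenier potential from $\mu$ to $\nu$ satisfies $\partial_{vv}\Phi\leq C_{1}\sqrt{\langle Qv,v\rangle}\,w_{K}(v)$, where $w_{K}$ is the width function of $K$ and $C_{1}<0.463$. We give a short proof with the same constant. For smooth data, the largest Bregman divergence of $\Phi$ over a step $sv$ satisfies an ordinary differential inequality in $s$, and the bound follows by integration. The proof needs no penalty function, Schur complement, or a priori Hessian bound. We also shorten the proof of the sharp Lipschitz bound from the same work, which concerns isotropic Gaussian sources and compactly supported semi-log-concave targets.
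\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $T$ be the Brenier map from the standard Gaussian measure on $\R^{d}$ to the uniform measure on a convex body $K$. Kolesnikov showed that $\Lip(T)\leq C\sqrt d\,\diam(K)$ and asked for a bound without $\sqrt d$ \cite[Theorem 4.2 and Problem 4.3]{Kolesnikov2011}. Caffarelli's contraction theorem \cite{Caffarelli2000} gives nothing here, since the target is not uniformly log-concave.

Gw\'o\'zd\'z \cite{Gwozdz2026} answered the question with two theorems, neither of which contains the other. The first bounds each directional second derivative of the potential by the corresponding width of $K$, for a large class of sources. The second gives the optimal Lipschitz constant for an isotropic Gaussian source. In this paper, we give short proofs of both, with no loss in the hypotheses or the constants.

\subsection{Notation}

We write $\gamma_{d}=\Nor(0,\Id)$ for the standard Gaussian measure and $\preceq$ for the usual order on symmetric matrices. Vector subscripts denote derivatives along fixed vectors, as in $f_{v}=\langle\nabla f,v\rangle$. The width function of a compact set $K$ is $w_{K}(v):=\max_{y,y'\in K}\langle y-y',v\rangle$. If $A\succ0$, a basis $(u_{j})$ is \emph{$A$-orthonormal} when $\langle Au_{i},u_{j}\rangle=\delta_{ij}$. In this case, $\sum_{j}\langle Xu_{j},u_{j}\rangle=\tr(A^{-1}X)$ for every matrix $X$.

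Let $\mu$ and $\nu$ be probability measures on $\R^{d}$, where $\mu$ has a positive density. By the Brenier--McCann theorem \cite{Brenier1991,McCann1995}, there is a convex function $\Phi:\R^{d}\to\R$ with $(\nabla\Phi)_{\#}\mu=\nu$, and it is unique up to an additive constant. We call $\Phi$ the Brenier potential and $T=\nabla\Phi$ the Brenier map.

A finite measure is log-concave if and only if it is a point mass or has a log-concave density on an affine subspace \cite{Borell1975}. Marginals of log-concave functions are log-concave \cite{Prekopa1973}, so the convolution of such a measure with a nondegenerate Gaussian has a log-concave density. For any $\rho\in\R$, we call a compactly supported measure $\nu$ \emph{$\rho$-semi-log-concave} if $e^{-\rho|y|^{2}/2}\nu$ is log-concave. This covers every density $e^{-W}$ on the interior of a convex body with $W+\frac\rho2|\cdot|^{2}$ convex.

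\subsection{Main results}

The following are Theorems 1.1 and 1.4 of \cite{Gwozdz2026}. There, the first also assumes that $\mu$ has a finite second moment, which we do not use.

\begin{theorem}[Support--curvature theorem]\label{thm:support}
Let $\mu=e^{-V}\dd x$ be a probability measure, where $V:\R^{d}\to\R$ and $x\mapsto\frac12\langle Qx,x\rangle-V(x)$ is convex for a symmetric matrix $Q\succ0$. Let $\nu$ be a log-concave probability measure with compact support $K$, of any affine dimension. Then the Brenier potential from $\mu$ to $\nu$ satisfies
\begin{equation}\label{eq:support}
\partial_{vv}\Phi\leq C_{1}\sqrt{\langle Qv,v\rangle}\,w_{K}(v)
\qquad(v\in\R^{d})
\end{equation}
as distributions, with the constant $C_{1}<0.463$ of \eqref{eq:C1}. Moreover, $\Phi\in C^{1}(\R^{d})$, $\nabla\Phi(\R^{d})\subset K$, and
\begin{equation}\label{eq:support-lip}
\Lip(\nabla\Phi)\leq C_{1}\sqrt{\|Q\|_{\op}}\,\diam(K).
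\end{equation}
\end{theorem}

\begin{theorem}[Sharp Gaussian diameter bound]\label{thm:gaussian}
Let $\Lambda>0$ and $\rho\in\R$, and let $\nu$ be a $\rho$-semi-log-concave probability measure whose support has diameter $D\in(0,\infty)$. Then the Brenier map $T$ from $\Nor(0,\Lambda^{-1}\Id)$ to $\nu$ is defined everywhere, and
\begin{equation}\label{eq:gaussian}
\Lip(T)\leq\sqrt\Lambda\,L_{\rho}(D),
\qquad
L_{\rho}(D):=\frac1{\sqrt{2\pi}}\int_{-D/2}^{D/2}e^{\rho t^{2}/2}\dd t.
\end{equation}
For all $d$, $\Lambda$, $\rho$, and $D$, this bound is the supremum of $\Lip(T)$ over such targets, even over the full-dimensional product ones. For $d=1$, the density proportional to $e^{\rho y^{2}/2}$ on $[-D/2,D/2]$ attains it.
\end{theorem}

\subsection{Constants}

We recall the definition of $C_{1}$ from \cite[(2.15)]{Gwozdz2026}. For $s\geq0$, let $q=q(s)\geq1$ be the solution of
\begin{equation}\label{eq:q}
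q+2\log q-\frac1q=\frac{s^{2}}2.
\end{equation}
The function $q$ is smooth and increasing, with $q(s)=1+O(s^{2})$ at zero and $q(s)\sim s^{2}/2$ at infinity. We set
\begin{equation}\label{eq:C1}
\Sp(s):=s\exp\left(-\int_{0}^{s}\Bigl(1-\frac1{q(r)}\Bigr)\frac{\dd r}r\right),
\qquad
\frac1{C_{1}}:=\lim_{s\to\infty}\Sp(s).
\end{equation}
Then $\Sp(s)\leq s$ and $(\log\Sp)'=1/(sq)$, so the limit exists in $(0,\infty)$. We do not address the conjecture of \cite{Gwozdz2026} that $C_{1}$ can be replaced by $1/\sqrt{2\pi}$ in \eqref{eq:support}.

\subsection{Related works}

\paragraph{The original proof.}
We estimate the same two quantities as \cite{Gwozdz2026}: the Bregman corrector for Theorem \ref{thm:support}, and a two-point function along target chords for Theorem \ref{thm:gaussian}. We also take from that paper the idea of varying the step together with the base point, which it traces to Kolesnikov, as well as the reflection along the chord, the one-dimensional model, and the extremal examples. The method is developed further in \cite{Gwozdz2026b}. We use no result from these two papers.

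\paragraph{Moduli and two-point methods.}
Andrews and Clutterbuck \cite{AndrewsClutterbuck2009} observed that the optimal modulus of continuity of a solution of a quasilinear parabolic equation can itself satisfy a one-dimensional differential inequality (see also \cite{Li2016}). We apply this point of view to the Bregman corrector. Two-point estimates for moduli of convexity appear in \cite{AndrewsClutterbuck2011}, and moving two points in opposite directions is the analytic form of reflection coupling \cite{LindvallRogers1986}. Hung, Liu, and Trudinger \cite{HungLiuTrudinger2026} obtain interior Monge--Amp\`ere estimates from a related three-point maximum principle.

\subsection{Proof strategy}

The proof of Theorem \ref{thm:support} in \cite{Gwozdz2026} compares the corrector
\[
G(x,s):=\Phi(x+sv)-\Phi(x)-s\Phi_{v}(x)
\]
with a specially constructed penalty. It analyses a penalised maximum by a Schur complement, a spectral Jensen inequality, and a scalar minimisation. Maxima which approach $s=0$ are excluded by an a priori Hessian bound, which comes from Caffarelli's theorem after a further perturbation of the target.

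Two changes remove all of these steps. First, we study $M(s):=\sup_{x}G(x,s)$ itself. This function is convex, so it is twice differentiable almost everywhere, and it touches $G$ from above at every scale. There is then no penalty to construct, and the maximum principle is used only at fixed $s>0$. Second, when we move $x$ along $v$, we shorten the step so quickly that the endpoint $x+sv$ moves \emph{backwards}, $q$ times as fast. With this variation, the only matrix inequality needed is $\tr X-d\geq\log\det X$. The outcome is
\[
M''(s)\geq\frac{M'(s)}{s\,q(s)}.
\]
Since $M'$ never exceeds the width of $K$, integration up to $s=\infty$ proves the theorem.

For Theorem \ref{thm:gaussian}, we clear the denominator of the two-point function before we differentiate. What remains is $\langle z-x,T(z)-T(x)\rangle$ minus a locally convex function of $T(z)-T(x)$, and its second variation can be read off in a common eigenbasis of the two Hessians. This replaces the block decomposition, the random coupling, and the derivatives of the chord direction in \cite[Lemma 4.1]{Gwozdz2026}. Finally, a single approximation by Gaussian convolution serves both theorems.

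\subsection{Organisation}

Section \ref{sec:smooth} contains the directional estimate for smooth data. In Section \ref{sec:approximation}, we pass to general data and prove Theorem \ref{thm:support}. Theorem \ref{thm:gaussian} is proved in Section \ref{sec:diameter}.

\section{The directional estimate in the smooth setting}\label{sec:smooth}

\subsection{The smooth setting}

We call the data \emph{smooth} if $\mu=e^{-V}\dd x$ and $\nu=e^{-W}\1_{K}\dd y$ are probability measures such that
\begin{enumerate}[label=(S\arabic*),leftmargin=3.2em]
\item $V,W\in C^{\infty}(\R^{d})$;
\item $K$ is a strictly convex body, that is, each unit vector $\theta$ has a unique maximiser $y_{\theta}$ of $\langle\cdot,\theta\rangle$ on $K$.
\end{enumerate}
For a smooth positive source density on $\R^{d}$, and a smooth target density which is bounded away from $0$ and $\infty$ on a bounded open convex set, the Brenier map is a $C^{\infty}$ diffeomorphism from $\R^{d}$ onto that set. This is Caffarelli's regularity theorem in the form of \cite[Theorem 1]{CorderoFigalli2019}, and for $d=1$ it is clear from the monotone rearrangement. For smooth data, we therefore have $\Hess\Phi\succ0$ and the Monge--Amp\`ere equation
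\begin{equation}\label{eq:MA}
U:=\log\det\Hess\Phi=W\circ T-V.
\end{equation}
By the formula for the derivative of a determinant,
\begin{equation}\label{eq:Jacobi}
U_{b}(x)=\sum_{j}\Phi_{bu_{j}u_{j}}(x)
\qquad\text{for $b\in\R^{d}$ and any $\Hess\Phi(x)$-orthonormal basis $(u_{j})$.}
\end{equation}
The next observation ensures that our extrema are attained. It goes back to \cite{Caffarelli2000} (see also \cite[Lemma 3.8]{Gwozdz2026}).

\begin{lemma}[Limits at infinity]\label{lem:infinity}
For smooth data, if $|x_{n}|\to\infty$ and $x_{n}/|x_{n}|\to\theta$, then $T(x_{n})\to y_{\theta}$.
\end{lemma}

\begin{proof}
Let $y\in K$ be a limit point of $T(x_{n})$. We divide $\langle T(x_{n})-T(z),x_{n}-z\rangle\geq0$ by $|x_{n}|$ and obtain $\langle y-T(z),\theta\rangle\geq0$ for every $z\in\R^{d}$. Since $T(\R^{d})$ is dense in $K$, this forces $y=y_{\theta}$.
\end{proof}

\subsection{A differential inequality}

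\begin{proposition}[Directional estimate]\label{prop:directional}
For smooth data, suppose that $W$ is convex and that $V_{vv}\leq1$ on $\R^{d}$ for some $v\neq0$. Then $\Phi_{vv}\leq C_{1}w_{K}(v)$ on $\R^{d}$.
\end{proposition}

\begin{proof}
We set $w:=w_{K}(v)$ and, for $s\geq0$,
\[
G(x,s):=\Phi(x+sv)-\Phi(x)-s\Phi_{v}(x),
\qquad
M(s):=\sup_{x\in\R^{d}}G(x,s).
\]
Each function $G(x,\cdot)$ is strictly convex, vanishes at $0$, and has derivative $\langle T(x+sv)-T(x),v\rangle\in[0,w]$. Hence $M$ is convex, $M(0)=0$, and its right derivative $p$ is nondecreasing, with $0<p\leq w$ on $(0,\infty)$. For $s>0$, the supremum is attained, because Lemma \ref{lem:infinity} gives
\[
0<G(x,s)\leq s\langle T(x+sv)-T(x),v\rangle\longrightarrow0
\qquad(|x|\to\infty).
\]

Let us fix $s>0$ at which $p$ is differentiable, so that $M$ has a second-order Taylor expansion at $s$. We choose $x$ with $G(x,s)=M(s)$ and write
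\[
z:=x+sv,\qquad A:=\Hess\Phi(x),\qquad B:=\Hess\Phi(z),\qquad a:=\langle Av,v\rangle,\qquad q:=q(s).
\]

\textit{First-order conditions.}
The function $G-M$ is maximal at $(x,s)$, so
\[
T(z)-T(x)=sAv,
\qquad
p(s)=\langle T(z)-T(x),v\rangle=sa.
\]
By the first identity and the convexity of $W$,
\[
W(T(z))-W(T(x))\geq\langle\nabla W(T(x)),sAv\rangle=s(W\circ T)_{v}(x).
\]
We also have $V(z)-V(x)\leq sV_{v}(x)+s^{2}/2$. Therefore, \eqref{eq:MA} gives
\begin{equation}\label{eq:U-lower}
U(z)-U(x)-sU_{v}(x)\geq-\frac{s^{2}}2.
\end{equation}

\textit{Second-order condition.}
For $u\in\R^{d}$, we define
\[
\sigma(u):=\frac{1+q}a\langle Av,u\rangle,
\qquad
Ju:=u-\sigma(u)v.
\]
The map $J$ fixes the hyperplane $(Av)^{\perp}$ pointwise and sends $v$ to $-qv$, so $\det J=-q$. The value of $G-M$ at $(x+u,s-\sigma(u))$ is
\[
\Phi(z+Ju)-\Phi(x+u)-\bigl(s-\sigma(u)\bigr)\Phi_{v}(x+u)-M\bigl(s-\sigma(u)\bigr).
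\]
This is maximal at $u=0$, so its quadratic part is nonpositive:
\[
\langle BJu,Ju\rangle-\langle Au,u\rangle-s\Phi_{vuu}(x)+2\sigma(u)\langle Av,u\rangle\leq p'(s)\sigma(u)^{2}.
\]
We sum over an $A$-orthonormal basis with $u_{1}=v/\sqrt a$. Here, $\sigma(u_{1})=(1+q)/\sqrt a$ and $\sigma(u_{j})=0$ for $j\geq2$. With $X:=A^{-1}J^{\top}BJ$ and \eqref{eq:Jacobi}, we obtain
\[
\tr X-d-sU_{v}(x)+2(1+q)\leq(1+q)^{2}\,\frac{p'(s)}a.
\]
The eigenvalues of $X$ are positive, so $\tr X-d\geq\log\det X=U(z)-U(x)+2\log q$. By \eqref{eq:U-lower} and then \eqref{eq:q},
\[
(1+q)^{2}\,\frac{p'(s)}a\geq2\log q-\frac{s^{2}}2+2(1+q)=q+2+\frac1q=\frac{(1+q)^{2}}q.
\]
Since $a=p(s)/s$, we have shown that
\[
\frac{p'(s)}{p(s)}\geq\frac1{s\,q(s)}=(\log\Sp)'(s)
\qquad\text{for almost every }s>0.
\]

\textit{Conclusion.}
The increment of the nondecreasing function $\log p$ is at least the integral of its derivative. Hence $p(s)/\Sp(s)\leq p(t)/\Sp(t)\leq w/\Sp(t)$ for $0<s<t$. We let $t\to\infty$ and find $p(s)\leq C_{1}w\,\Sp(s)\leq C_{1}ws$. It follows that $G(x,s)\leq M(s)\leq C_{1}ws^{2}/2$ for all $x\in\R^{d}$ and $s>0$. Division by $s^{2}/2$ and the limit $s\downarrow0$ give $\Phi_{vv}(x)\leq C_{1}w$.
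\end{proof}

\subsection{The size of the constant}

A change of variables recovers the numerical bound of \cite[Lemma 2.9]{Gwozdz2026}.

\begin{lemma}\label{lem:constant}
We have $C_{1}\leq2^{-11/6}\sqrt e<0.463$.
\end{lemma}

\begin{proof}
Integration by parts in \eqref{eq:C1} gives $\log\Sp(s)=\frac{\log s}{q(s)}-\int_{0}^{s}(1/q)'(r)\log r\dd r$. We let $s\to\infty$, substitute $t=1/q(r)$, and use \eqref{eq:q} and $-\log t\geq1-t$:
\[
\log\frac1{C_{1}}
=\frac12\int_{0}^{1}\log\Bigl[2\Bigl(\frac1t-t-2\log t\Bigr)\Bigr]\dd t
\geq\frac12\int_{0}^{1}\log\frac{2(1-t)(1+3t)}t\dd t
=\frac{11}6\log2-\frac12.\qedhere
\]
\end{proof}

\section{Approximation and proof of the support--curvature theorem}\label{sec:approximation}

\begin{lemma}[Approximation]\label{lem:approximation}
Let $\mu$ and $Q$ be as in Theorem \ref{thm:support}, let $\rho\in\R$, and let $\nu$ be a $\rho$-semi-log-concave probability measure with compact support $K$. For small $\eps>0$, there are smooth data
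\[
\mu_{\eps}:=\mu*\Nor(0,\eps\Id)=e^{-V_{\eps}}\dd x,
\qquad
\nu_{\eps}=e^{-W_{\eps}}\1_{K_{\eps}}\dd y,
\]
with Brenier potentials $\Phi_{\eps}$, such that the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item $\Hess V_{\eps}\preceq Q$, $\Hess W_{\eps}\succeq-\rho\Id$, and $K_{\eps}\subset\{\dist(\cdot,K)\leq2\eps\}$.
\item If $\Lip(\nabla\Phi_{\eps})$ stays bounded as $\eps\downarrow0$, then the Brenier potential $\Phi$ from $\mu$ to $\nu$ is $C^{1}$, and $\nabla\Phi_{\eps}\to\nabla\Phi$ locally uniformly along a sequence $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\mu_{\eps}$ is smooth and positive, and it converges to $e^{-V}$ in $L^{1}$. In the identity
\[
e^{\langle Qx,x\rangle/2-V_{\eps}(x)}=\int e^{\langle Qx,x\rangle/2-V(x-\sqrt\eps\zeta)}\dd\gamma_{d}(\zeta),
\]
the integrand is log-convex in $x$ for each $\zeta$. By H\"older's inequality, so is the integral, and hence $\Hess V_{\eps}\preceq Q$.

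For the target, let $\nu_{0}:=e^{-\rho|y|^{2}/2}\nu$ and, with a normalising constant $Z_{\eps}$,
\[
K_{\eps}:=\{y:\dist(y,K)+\eps^{2}|y|^{2}\leq2\eps\},
\qquad
\nu_{\eps}:=Z_{\eps}^{-1}e^{\rho|y|^{2}/2}\,\1_{K_{\eps}}\,\bigl(\nu_{0}*\Nor(0,\eps^{4}\Id)\bigr).
\]
Since $K$ is convex, $K_{\eps}$ is a sublevel set of a strictly convex function. For small $\eps$, it contains $\{\dist(\cdot,K)\leq\eps\}$, so it is a strictly convex body. The convolution has a smooth positive log-concave density on $\R^{d}$. Thus the data are smooth and satisfy (i). Moreover, if $y\in K$ and $\eps|\zeta|\leq1$, then $y+\eps^{2}\zeta\in K_{\eps}$. For continuous $\varphi$, dominated convergence therefore gives
\[
Z_{\eps}\int\varphi\dd\nu_{\eps}
=\iint\bigl(\varphi\,e^{\rho|\cdot|^{2}/2}\1_{K_{\eps}}\bigr)(y+\eps^{2}\zeta)\dd\nu_{0}(y)\dd\gamma_{d}(\zeta)
\longrightarrow\int\varphi\dd\nu.
\]
Hence $Z_{\eps}\to1$ and $\nu_{\eps}\to\nu$ weakly.

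For (ii), we normalise $\Phi_{\eps}(0)=0$. The maps $\nabla\Phi_{\eps}$ are uniformly bounded and equi-Lipschitz. By the Arzel\`a--Ascoli theorem, $\Phi_{\eps}$ converges in $C^{1}_{\mathrm{loc}}$, along a sequence, to a convex function $\overline\Phi$. For bounded continuous $\varphi$, we pass to the limit in $\int\varphi(\nabla\Phi_{\eps})\dd\mu_{\eps}=\int\varphi\dd\nu_{\eps}$ and obtain $(\nabla\overline\Phi)_{\#}\mu=\nu$. By uniqueness, $\overline\Phi-\Phi$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
We use Lemma \ref{lem:approximation} with $\rho=0$. For $v\neq0$, Proposition \ref{prop:directional} applies to the vector $v/\sqrt{\langle Qv,v\rangle}$ and gives
\[
0\leq(\Phi_{\eps})_{vv}\leq C_{1}\sqrt{\langle Qv,v\rangle}\,\bigl(w_{K}(v)+4\eps|v|\bigr).
\]
In particular, $\Lip(\nabla\Phi_{\eps})\leq C_{1}\sqrt{\|Q\|_{\op}}\,(\diam(K)+4\eps)$. By part (ii) of the lemma, these bounds yield \eqref{eq:support} and \eqref{eq:support-lip} in the limit, and $\nabla\Phi_{\eps}(\R^{d})\subset K_{\eps}$ yields $\nabla\Phi(\R^{d})\subset K$. The bound on $C_{1}$ is Lemma \ref{lem:constant}.
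\end{proof}

\section{The sharp diameter bound}\label{sec:diameter}

\subsection{A two-point comparison}

\begin{proposition}[Gaussian source]\label{prop:gaussian}
For smooth data, suppose that $\mu=\gamma_{d}$ and $\Hess W\succeq-\rho\Id$, where $\rho\in\R$. Then $\Lip(T)\leq L_{\rho}(D)$ for every $D>\diam(K)$.
\end{proposition}

\begin{proof}
\textit{The profile.}
We set $L:=L_{\rho}(D)$ and define $h$ by
\[
\int_{0}^{h(r)}e^{-t^{2}/8}\dd t=\frac1L\int_{0}^{r}e^{\rho t^{2}/8}\dd t.
\]
At $r=D$, the right-hand side equals $\sqrt{2\pi}=\int_{0}^{\infty}e^{-t^{2}/8}\dd t$. Hence $h$ is an odd increasing diffeomorphism from $(-D,D)$ onto $\R$, and
\begin{equation}\label{eq:profile}
h'=\frac1Le^{(\rho r^{2}+h^{2})/8},
\qquad
\frac{4h''}{h'}=\rho r+hh'.
\end{equation}
Since $h'\to\infty$ at $\pm D$, it attains a minimum $c>0$. At the minimum point, $h''=0$ and $0\leq4(\log h')''=\rho+c^{2}$. For $r\geq0$, we thus have $\rho r+hh'\geq(\rho+c^{2})r\geq0$, so $h''\geq0$ and $h(r)\geq r/L$.

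For $x\neq z$, we write $\xi:=z-x$ and $\eta:=T(z)-T(x)\neq0$. Note that $\langle\xi,\eta\rangle\geq0$. It is enough to show that
\[
m:=\sup_{x\neq z}\left(h(|\eta|)-\frac{\langle\xi,\eta\rangle}{|\eta|}\right)\leq0,
\]
because then $|\xi|\geq h(|\eta|)\geq|\eta|/L$. Clearly $m\leq h(\diam(K))<\infty$. Suppose that $m>0$.

\textit{Localisation.}
We take a maximising sequence $(x_{n},z_{n})$ with $T(x_{n})\to y$ and $T(z_{n})\to y'$. Then $h(|y'-y|)\geq m$, so $y\neq y'$. We may assume that each of $(x_{n})$ and $(z_{n})$ either converges or tends to infinity with a limiting direction. If $z_{n}$ tends to infinity in the direction $\theta$, then $y'=y_{\theta}$ by Lemma \ref{lem:infinity}. Hence $\langle\theta,y'-y\rangle>0$ and $\langle z_{n},\eta_{n}\rangle\to+\infty$. In the same way, $-\langle x_{n},\eta_{n}\rangle\to+\infty$ if $x_{n}$ tends to infinity. The sum $\langle\xi_{n},\eta_{n}\rangle$ of these two terms is bounded along a maximising sequence. Thus both sequences converge, and $m$ is attained at a pair $(x,z)$.

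\textit{First-order conditions.}
Let $g(t):=t(h(t)-m)$. The function
\[
F:=\langle\xi,\eta\rangle-g(|\eta|)
\]
is nonnegative, and it vanishes at $(x,z)$. At this pair, we set
\[
r:=|\eta|,\qquad\omega:=\eta/r,\qquad b:=g'(r)\omega-\xi,\qquad A:=\Hess\Phi(x),\qquad B:=\Hess\Phi(z),
\]
and we evaluate $g$, $h$, and their derivatives at $r$. The equations $\nabla_{x}F=\nabla_{z}F=0$ read
\begin{equation}\label{eq:first-order}
Ab=Bb=\eta.
\end{equation}
Since $\langle\xi,\omega\rangle=h-m$ and $g'=\langle\xi,\omega\rangle+rh'$, we have
\[
\langle b,\eta\rangle=r^{2}h',
\qquad
\langle b,\xi\rangle=g'\langle\xi,\omega\rangle-|\xi|^{2}\leq rh'\langle\xi,\omega\rangle<rhh'.
\]
We differentiate \eqref{eq:MA} along $b$ at both points. By \eqref{eq:first-order} and \eqref{eq:profile},
\begin{equation}\label{eq:lower}
U_{b}(z)-U_{b}(x)
=\langle\nabla W(T(z))-\nabla W(T(x)),\eta\rangle-\langle\xi,b\rangle
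>-\rho r^{2}-rhh'=-\frac{4rh''}{h'}.
\end{equation}

\textit{Second-order condition.}
The Hessian $H$ of $g(|\cdot|)$ at $\eta$ is positive definite, as its eigenvalues are $g''=2h'+rh''$ along $\omega$ and $g'/r$ on $\omega^{\perp}$. For $u,u'\in\R^{d}$, the second derivative of $t\mapsto F(x+tu,z+tu')$ at zero is nonnegative, that is,
\begin{equation}\label{eq:second-order}
\Phi_{bu'u'}(z)-\Phi_{buu}(x)\leq2\langle u'-u,k\rangle-\langle Hk,k\rangle,
\qquad k:=Bu'-Au.
\end{equation}
The matrix $A^{-1}B$ is self-adjoint and positive for the inner product $\langle A\,\cdot,\cdot\rangle$, and it fixes $b$ by \eqref{eq:first-order}. Hence there is an $A$-orthonormal basis with
\[
u_{1}=\frac b{r\sqrt{h'}},
\qquad
Bu_{j}=\lambda_{j}^{2}Au_{j},
\]
where we choose $\lambda_{1}=-1$ and $\lambda_{j}>0$ for $j\geq2$. The vectors $u_{j}':=u_{j}/\lambda_{j}$ form a $B$-orthonormal basis. For the pair $(u_{j},u_{j}')$, we have
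\[
k=(\lambda_{j}-1)Au_{j},
\qquad
\langle u_{j}'-u_{j},k\rangle=-\frac{(\lambda_{j}-1)^{2}}{\lambda_{j}}.
\]
The right-hand side of \eqref{eq:second-order} is therefore nonpositive for $j\geq2$. For $j=1$, we have $k=-2\omega/\sqrt{h'}$, and it equals $8-4g''/h'=-4rh''/h'$. Summation over $j$ and \eqref{eq:Jacobi} give $U_{b}(z)-U_{b}(x)\leq-4rh''/h'$, which contradicts \eqref{eq:lower}.
\end{proof}

\subsection{General targets and sharpness}

\begin{proof}[Proof of Theorem \ref{thm:gaussian}]
If $T_{1}$ is the Brenier map from $\gamma_{d}$ to a given target, then $T_{1}(\sqrt\Lambda\,\cdot)$ is the one from $\Nor(0,\Lambda^{-1}\Id)$. We may thus take $\Lambda=1$. In Lemma \ref{lem:approximation}, we then have $\mu_{\eps}=\Nor(0,(1+\eps)\Id)$ and $\diam(K_{\eps})<D+5\eps$. The same scaling and Proposition \ref{prop:gaussian} give $\Lip(\nabla\Phi_{\eps})\leq L_{\rho}(D+5\eps)$, and part (ii) of the lemma yields \eqref{eq:gaussian}.

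For sharpness, we use the examples of \cite{Gwozdz2026}. Let $\nu$ have density proportional to $e^{\rho|y|^{2}/2}$ on the box $\prod_{i}[-\ell_{i}/2,\ell_{i}/2]$, where $\ell_{i}>0$ and $\sum_{i}\ell_{i}^{2}=D^{2}$. Both $\gamma_{d}$ and $\nu$ are product measures, so $T$ acts by the increasing rearrangement in each coordinate. The first of these maps fixes $0$, and its derivative there is the ratio of the two densities at $0$, namely $L_{\rho}(\ell_{1})$. Hence $\Lip(T)\geq L_{\rho}(\ell_{1})$. If $d=1$, then $\ell_{1}=D$, and if $d\geq2$, we let $\ell_{1}\uparrow D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AndrewsClutterbuck2009}
B.~Andrews and J.~Clutterbuck, \emph{Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable}, J. Differential Equations \textbf{246} (2009), 4268--4283.

\bibitem{AndrewsClutterbuck2011}
B.~Andrews and J.~Clutterbuck, \emph{Proof of the fundamental gap conjecture}, J. Amer. Math. Soc. \textbf{24} (2011), 899--916.

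\bibitem{Borell1975}
C.~Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. \textbf{6} (1975), 111--136.

\bibitem{Brenier1991}
Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. \textbf{44} (1991), 375--417.

\bibitem{Caffarelli2000}
L.~A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. \textbf{214} (2000), 547--563; erratum, \textbf{225} (2002), 449--450.

\bibitem{CorderoFigalli2019}
D.~Cordero-Erausquin and A.~Figalli, \emph{Regularity of monotone transport maps between unbounded domains}, Discrete Contin. Dyn. Syst. \textbf{39} (2019), 7101--7112; arXiv:1902.07621.

\bibitem{Gwozdz2026}
M.~Gw\'o\'zd\'z, \emph{Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets}, arXiv:2608.15906 (2026).

\bibitem{Gwozdz2026b}
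M.~Gw\'o\'zd\'z, \emph{Caffarelli estimates under Lipschitz perturbations}, arXiv:2609.04052 (2026).

\bibitem{HungLiuTrudinger2026}
J.-Y. Hung, J.~Liu, and N.~Trudinger, \emph{A new approach to interior estimates for fully nonlinear elliptic equations}, arXiv:2610.15457 (2026).

\bibitem{Kolesnikov2011}
A.~V. Kolesnikov, \emph{Mass transportation and contractions}, arXiv:1103.1479 (2011).

\bibitem{Li2016}
X.~Li, \emph{Moduli of continuity for viscosity solutions}, Proc. Amer. Math. Soc. \textbf{144} (2016), 1717--1724.

\bibitem{LindvallRogers1986}
T.~Lindvall and L.~C.~G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab. \textbf{14} (1986), 860--872.

\bibitem{McCann1995}
R.~J. McCann, \emph{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. \textbf{80} (1995), 309--323.

\bibitem{Prekopa1973}
A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

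\end{thebibliography}

\end{document}
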